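# Intractable border ownership in images with occlusion

Claude

*Autonomous unpublished manuscript*

## Abstract

To interpret an edge, a visual system must decide which side is in front. In the dead leaves model of occlusion, Pitkow gave an exact recursion for the probabilities that govern this decision, but its cost grows exponentially with the number of objects. Here we show that, in the worst case, neither a better algorithm nor approximation removes the difficulty. We consider circles or ellipses with inverse-cube size distributions, and give the observer a perfect segmentation. For $N$ arbitrarily located pixels, deciding which of two objects is in front is NP-hard, even when one answer is almost certain. Under the exponential time hypothesis it cannot be done in time $2^{o(N)}$. NP-hardness persists for two adjacent pixels of a complete image, when object sizes range from below one pixel to the image width. In contrast, depth probabilities can be approximated in randomized polynomial time once the observer also knows which hidden pixels each visible object covers. We discuss what these worst-case results imply for ideal observer models.

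## 1 Introduction

An occluding edge belongs to the nearer of the two surfaces that meet there. Neurons in visual cortex signal this 'border ownership' [1], although the local evidence for it is often ambiguous. An ideal observer would resolve the ambiguity by weighing every arrangement of objects that could have produced the image. Whether that weighing is feasible depends on the model of the world.

The dead leaves model is a natural place to ask. It builds images from independent opaque objects [2] and reproduces many statistics of natural scenes [3, 4]. Pitkow [5] found an exact recursion for the probability that any set of pixels is grouped into objects in a given way, with or without their order in depth. He also showed that relative depth is needed to reproduce the statistics of natural contours. His calculations were limited to about a dozen pixels, and a recent ideal observer built on them is practical for nine or ten [6]. Both works point to the number of possible segmentations as the obstacle. We know of no published lower bound that rules out a better method.

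Here we show that an obstacle remains even when the segmentation is known. For any graph, we construct a segmented set of pixels whose probable depth orders encode the large independent sets of that graph. The number of pixels is linear in the size of the graph, even if the graph is not planar. This gives a conditional exponential lower bound for arbitrarily located pixels. We then embed the construction in a complete image, using a wide range of object sizes. Finally, we show that supplying the hidden extent of each visible object makes approximation tractable.

Earlier hardness results about occlusion concern other questions. It is NP-complete to decide whether a line drawing has a consistent interpretation as polyhedra [7], or a curve as the boundary of a self-overlapping surface [8]. The latter problem becomes easy when the depth order at crossings is supplied. Optimizing the visibility of interleaved discs is NP-hard [9]. Exact counting of orderings is hard for partial orders [10] and for constraints arising from planar point sets [11]. In our examples the objects are flat and convex, both answers to the depth question are consistent with the data, and even a crude estimate of their probabilities is hard.

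We borrow several ideas. Goldwasser and Motwani [12] realized AND/OR precedence constraints geometrically in their study of assembly sequences. Concentrating a distribution on large independent sets, and replacing dense graphs by expanders, are standard devices in complexity theory [14, 16]. Our algorithm adapts the relation between orderings and polytope volumes [17, 18, 19].

## 2 Results

### 2.1 Relative depth in the dead leaves model

We use the ensembles of [5]. A leaf is a closed ellipse of area $\pi r^2$, with uniformly distributed position and orientation. Its size has density proportional to $r^{-3}$ on $[r_-,r_+]$, where $0<r_-<r_+$. Its axis ratio is either always 1 (*circles*) or uniform on $[1,4]$ (*ellipses*). Let $\nu$ be the resulting measure on leaves, normalized so that size and position contribute $r^{-3}\,dr\,d\mathbf c$.

Each of $N$ selected pixels belongs to the frontmost leaf that covers it. This partitions the pixels into $k$ *objects*. The partition $\mu$ is the *membership function*, or segmentation. For sets of pixels $B\subseteq U$, define

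$$Q(B\mid U)=\nu\{L:L\cap U=B\},\qquad \Lambda(U)=\nu\{L:L\cap U\neq\emptyset\}.$$

List the objects from front to back as $B_1,\dots,B_k$, and put $U_\ell=B_\ell\cup\dots\cup B_k$. The leaf of $B_\ell$ is the first one to meet $U_\ell$. The ordered recursion of [5, Section 4.5] therefore reads

$$P(B_1,\dots,B_k)=\prod_{\ell=1}^k\frac{Q(B_\ell\mid U_\ell)}{\Lambda(U_\ell)}.\tag{1}$$

Summing over orders gives $P(\mu)$, and dividing by this sum gives the posterior over depth orders. We call an order *admissible* if its probability is positive.

The denominators vary little. With $\lambda=\pi\log(r_+/r_-)$, every nonempty $U$ satisfies

$$\lambda\le\Lambda(U)\le N\lambda.\tag{2}$$

By storing one partial sum for each subset of objects, we can compute $P(\mu)$ with $O(k2^k)$ arithmetic operations on values of $Q$ and $\Lambda$. The same holds for the probability that one object is in front of another. The question is whether this exponential can be removed.

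### 2.2 Depth orders can encode any graph

The construction rests on a simple depth cue. Take three collinear pixels with small spacing $u$, belonging to three different large objects. If an end pixel is in front, two boundaries must pass through the triple, at a cost of order $u^2$ in probability. If the middle pixel is in front, its leaf must be almost tangent to the line, and the total cost is of order $u^4$.

Each triple thus prefers to have an end in front. We assign one triple to each vertex of a graph, and add pixels that prevent adjacent vertices from both having their preferred order.

Choose the unit of length so that $r_-<1<r_+$. Constants $c,C>0$ may change from line to line. They, and the meaning of 'sufficiently large', depend only on an upper bound for $r_+$ and on positive lower bounds for $1-r_-$ and $r_+-1$.

**Theorem 1.** *Let $G$ be a graph with $n$ vertices and $m\ge1$ edges, with $N=11m+8n+5$ sufficiently large. Give each vertex $j$ a rational spacing $0<u_j\le N^{-50}$. In polynomial time one can construct $N$ pixels and a membership function $\mu$, with two marked objects $X_j,Z_j$ for each vertex, such that the following holds for circles and for ellipses.*

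*Let $J$ be the set of vertices $j$ for which $Z_j$ is in front of $X_j$. Then $P(\mu,J)=0$ unless $J$ is an independent set of $G$. For every independent set,*

$$N^{-CN}\;\le\;\frac{P(\mu,J)}{\lambda^{-k}\prod_j u_j^{4}\,\prod_{j\in J}u_j^{-2}}\;\le\;N^{CN}.\tag{3}$$

The proof occupies Methods 4.1–4.4. Occlusion is what allows $G$ to be nonplanar. All edges pass through one small region of the plane, and each uses it at a different depth.

### 2.3 Arbitrarily located pixels

The exponential time hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{cn})$. It implies that the size $\alpha(G)$ of a largest independent set cannot be found in time $2^{o(n+m)}$ [13].

**Theorem 2.** *Fix an ensemble of circles or ellipses as above. Consider $N$ pixels with rational coordinates of $O(N^3)$ bits, and a membership function $\mu$ of positive probability. The following tasks are NP-hard, and under ETH neither can be done in time $2^{o(N)}$:*

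1. *deciding which of two given objects is more probably in front, even if one answer is promised to have posterior probability at least $1-2^{-N}$;*
2. *estimating $P(\mu)$ within a factor of $2^N$.*

The proof is in Methods 4.5. Under ETH, then, the exponent in the stored form of Pitkow's recursion has the right order of growth, counting each value of $Q$ or $\Lambda$ as one step. The second part shows that avoiding the sum over segmentations is not enough: a single weight in that sum is already intractable.

### 2.4 Border ownership in complete images

One might suspect that the difficulty comes from sparse sampling or from very precise coordinates. NP-hardness needs neither.

**Theorem 3.** *Fix $0<\theta<1/2$. Consider $W\times W$ images of circles, or of ellipses, with $r_-=1/5$ and $r_+=W$ measured in pixels. An algorithm receives a membership function of positive probability for all $W^2$ pixels, and two adjacent pixels in different objects. It must name the object in front whenever one answer has posterior probability at least $1-\theta$. Unless $\mathrm P=\mathrm{NP}$, no such algorithm runs in time polynomial in $W$.*

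The proof (Methods 4.6–4.7) fills the rest of the image with small interlocking objects that are all forced to the front. They leave the posterior of Theorem 1 exactly unchanged.

It follows that the probability of border ownership is NP-hard to estimate within any fixed additive error below $1/2$. The theorem also applies to an observer who receives intensities instead of a segmentation, provided the leaves are untextured and have independent, continuously distributed intensities. Such an image reveals $\mu$ and nothing further about depth.

### 2.5 Completed objects

The *completion* of an object $B$ is the set $\widehat B\supseteq B$ of selected pixels covered by its leaf, whether or not the leaf is visible there. Completions constrain the depth order but generally do not determine it.

**Theorem 4.** *Suppose a membership function and the completions of all its objects are given, and have positive joint probability. For $0<\varepsilon<1$, the posterior probability that one given object is in front of another can be estimated within a factor $1\pm\varepsilon$, with success probability at least $3/4$, in time polynomial in $N$ and $1/\varepsilon$. Here drawing a random leaf through a pixel, and testing whether a leaf covers a pixel, each count as one step.*

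The reason is that the conditional depth order has the same distribution as the order of the coordinates of a uniform point in a convex polytope (Methods 4.8).

## 3 Discussion

The leaves in this model are independent, convex and easy to simulate. Conditioning on a segmentation nevertheless couples their depths strongly enough to express an arbitrary graph. Theorem 4 locates the source of the difficulty. Once completions are known, the numerators in Equation 1 no longer depend on which consistent order is chosen, and the remaining sum can be approximated by convex geometry.

### 3.1 Beyond the worst case

Our lower bounds concern specially constructed segmentations. These are extremely improbable, and their objects have disconnected visible parts. The images in Theorem 3 are polynomially large, but the polynomial has high degree. We make no claim about typical images, or about complete images with a fixed ratio $r_+/r_-$. Whether border ownership can be inferred efficiently on most images drawn from the model is a separate question.

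### 3.2 Toward tractable observers

Unless $\mathrm P=\mathrm{NP}$, every polynomial-time observer must sometimes contradict the ideal observer on a border about which the latter is nearly certain. Efficient approximations to the ideal observer must therefore be justified by properties of probable images, or by additional information. Theorem 4 identifies one sufficient kind of information, the continuation of objects behind their occluders.

## 4 Methods

### 4.1 Placing the pixels

Label the vertices $j=2,4,\dots,2n$ and the edges $e=1,\dots,m$. Set

$$\delta=N^{-10},\qquad M=10m+10,\qquad T=2000n^2.$$

Most pixels lie in small clusters: one *hub*, and one *site* for each integer $2\le i\le 2n$. Each cluster has local coordinates $(x,y)$, related to image coordinates $(\xi,\eta)$ by

$$\text{hub: }(\xi,\eta)=(\delta^3x,\;1+\delta^4y),\qquad \text{site }i:\ (\xi,\eta)=(10i\delta+\delta^3x,\;-1-\delta^4y).$$

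Let $\mathbf x_j$ be the point $(0,2M)$ of site $j$. The *triple* of $j$ consists of $\mathbf x_j$ and the two points at horizontal image distance $u_j\le\delta^5$ from it. The *guards* of $j$ are the points $(\pm2M,3M)$ of site $j$.

For an edge $e$ with endpoints $j_-<j_+$, put

$$i=\tfrac12(j_-+j_+),\qquad D=5(j_+-j_-)\ge10,\qquad p=2D,$$

so that $10j_\pm=10i\pm D$. For this edge, write $[x,Y]$ for the hub point $(x,\;Y+10ix+Te)$. Table 1 defines $\mu$.

| Object | Hub pixels | Site pixels | Other pixels (image coordinates) |
|---|---|---|---|
| $X_j$ | none | $\mathbf x_j$ and both guards of $j$ | $(10j\delta,\,-3+\delta^2)$ |
| $Z_j$ | $(0,\,T(m+1)+j)$ | left end of triple $j$ | none |
| $Z'_j$ | $(0,\,T(m+1)+j+1)$ | right end of triple $j$ | none |
| $A_e^\pm$ | $[\pm(p+1),\,(D+3)(p+1)-1]$ | $(\pm1,\,10e+2)$ at site $j_\pm$ | none |
| $R_e^\pm$ | $[\pm p,\,(D+3)p]$ | $(0,\,10e)$ at site $j_\pm$ | none |
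| $H_e$ | $[0,0]$ and $[0,\,(D+3)(p+1)]$ | $(0,\,10e)$ at site $i$ | none |
| $\Omega$ | $(\pm1,\,T(m+2))$ | none | $(\pm\frac12,\frac{19}{20})$ and $(0,\frac32)$ |

**Table 1.** There are three objects per vertex, five per edge, and one background object $\Omega$. They contain $8n+11m+5$ pixels in all.

All local coordinates are $O(N^3)$. They are integers except at the ends of the triples. Every object has diameter at least 1.

A leaf containing an object therefore has semimajor axis at least $1/2$. Its size is then $r\ge1/4$, and its radius of curvature is everywhere at least $\rho=1/32$. Such an ellipse is the union of the discs of radius $\rho$ that it contains.

### 4.2 Forced depth relations

Every admissible order obeys two rules.

**Rule 1.** If a pixel of another object $B'$ lies in the convex hull of $B$, then $B'$ is in front of $B$. This holds because the leaf of $B$ covers that pixel.

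**Rule 2.** Suppose a pixel $\mathbf p\in B$ is interior to the convex hull of a set $V$ of pixels outside $B$. Suppose all these pixels lie in one cluster and have integer local coordinates. Then some object with a pixel in $V$ is in front of $B$.

*Proof.* In local coordinates, $\mathbf p$ is at distance at least $cN^{-3}$ from every side of the hull. In the image, the hull therefore contains the disc of radius $d=cN^{-3}\delta^4$ about $\mathbf p$. The diameter of the hull is at most $d'=CN^3\delta^3$, and $d'^2=o(d)$.

The leaf of $B$ contains a disc of radius $\rho$ that contains $\mathbf p$. Call its center $\mathbf o$. If $|\mathbf p-\mathbf o|\le\rho/2$, this disc contains all of $V$. Otherwise, choose $\mathbf v\in V$ whose displacement from $\mathbf p$ has a component of at least $d$ toward $\mathbf o$. Then

$$|\mathbf v-\mathbf o|^2\le|\mathbf p-\mathbf o|^2-\rho d+d'^2\le\rho^2.$$

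In both cases the leaf covers a pixel of $V$, whose object must be in front. ∎

We now apply the rules to Table 1.

(a) By Rule 1, $\Omega$ is behind every other object with a hub pixel.

(b) The hub pixel of $Z_j$ is inside the triangle formed by the pixel $[0,0]$ of any $H_e$ and the two hub pixels of $\Omega$. By Rule 2 and (a), every $H_e$ is in front of every $Z_j$. In the same way, $Z_j$ is in front of $Z'_j$.

(c) The hub pixel of $R_e^\pm$ is inside the triangle formed by the hub pixels of $H_e$ and $A_e^\pm$. The upper hub pixel of $H_e$ is interior to the hull of the hub pixels of $A_e^+$, $A_e^-$ and $\Omega$. Hence the frontmost of the five objects of edge $e$ is $A_e^+$ or $A_e^-$.

(d) The site pixel of $A_e^\pm$ is inside the triangle formed by the site pixel of $R_e^\pm$ and the two guards of $j_\pm$. Indeed, the lower sides of that triangle have slopes of magnitude below $3/2$, whereas the pixel is displaced by $(\pm1,2)$ from the bottom vertex. So if $A_e^\pm$ is in front of $R_e^\pm$, then $X_{j_\pm}$ is in front of $A_e^\pm$.

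By (c) and (d), each edge $e$ has an endpoint $j$ with $X_j$ in front of all five objects of $e$. By (b), this $X_j$ is in front of $Z_j$. Thus $J$ is independent in every admissible order. We have also shown that the frontmost object of all is some $X_j$.

### 4.3 Upper bounds on inclusion probabilities

The shapes with $r\ge1/4$ have total mass at most 8 and bounded diameter. Hence $Q(B\mid U)\le C$ for each of our objects.

Suppose a leaf must cover one pixel and exclude another within distance $2u$. For each shape, the allowed positions have area at most $2u$ times its diameter. In this case $Q(B\mid U)\le Cu$.

Suppose instead that it must cover the middle of a triple and exclude both ends. Its horizontal chord through the middle pixel is then shorter than $2u$. At distance $u^2/\rho$ from the top or bottom of the leaf, the inscribed disc of radius $\rho$ already has a chord of length at least $2u$. Chord length is concave in height, so all shorter chords lie in the two remaining caps. These chords fill an area of at most $4u^3/\rho$, and $Q(B\mid U)\le Cu^3$.

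If $j\in J$, the first two of $X_j,Z_j,Z'_j$ each contribute at most $Cu_j$. If $j\notin J$, their order is $X_j,Z_j,Z'_j$ by (b), and the first two contribute at most $Cu_j^3$ and $Cu_j$. There are at most $N^N$ orders. Equations 1 and 2 now give the upper bound in Equation 3.

### 4.4 Realizing an independent set

For the lower bound, we exhibit one order for each independent set $J$. We first realize it with discs, and then perturb them.

**Inner discs.** Choose a site $i$, a slope $|s|\le4$, and thresholds $t,t'=O(N^4)$. Put $a=10i+s$, and consider the disc $F\le0$, where

$$F=(\xi-a\delta)^2+\eta^2-1+\beta_1\eta+\beta_0 .$$

Determine $\beta_0,\beta_1=O(N^2\delta^2)$ from

$$a^2\delta^2+\beta_0+\beta_1=-2\delta^4t,\qquad s^2\delta^2+\beta_0-\beta_1=-2\delta^4t'.$$

Substituting local coordinates, and writing $s_l=a-10l$, gives

$$F=\begin{cases}2\delta^4(y-ax-t)+O(N^6\delta^6)&\text{at the hub},\\[2pt] (s_l^2-s^2)\delta^2+2\delta^4(y-s_lx-t')+O(N^6\delta^6)&\text{at site }l.\end{cases}$$

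For $l\ne i$ we have $s_l^2-s^2\ge20$, so the disc misses site $l$. It is close to the unit disc about the origin, so it also misses the pixels in the last column of Table 1. Up to an error $o(1)$ in the thresholds, it covers exactly

$$y-(10i+s)x\le t\ \text{ at the hub},\qquad y-sx\le t'\ \text{ at site }i.\tag{4}$$

**Outer discs.** For a vertex $j$ and $s\in\{0,\frac14\}$, take instead

$$F=(\xi-(10j-s)\delta)^2+(\eta+2)^2-1-s^2\delta^2+4M\delta^4.$$

Now write $s_l=10(l-j)+s$. At site $l$,

$$F=(s_l^2-s^2)\delta^2-2\delta^4(y-s_lx-2M)+O(N^6\delta^6).$$

At the distant pixel of $X_l$, we have $F=(s_l^2-s^2-2)\delta^2+O(N\delta^4)$. So this disc covers the distant pixel of $X_j$ and, up to the same error, the region $y-sx\ge2M$ of site $j$. It covers no other pixels.

All these discs have radius $1+o(1)$. We lay them from front to back in three stages.

**First stage.** For each $j\notin J$, lay $X_j$ using the outer disc with $s=0$. Its boundary runs along triple $j$, which we treat below.

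**Second stage.** Process the edges in increasing order of $e$. Each has an endpoint outside $J$. If $j_+\notin J$, use the inner discs in Table 2, in the order listed. Otherwise use the mirror image, exchanging $+$ with $-$ and reversing the signs of $x$ and $s$.

| Object | Site | $s$ | Hub function in (4), minus $Te$ | Maximum on the object | Minimum on the remaining objects of $e$ |
|---|---|---|---|---|---|
| $A_e^+$ | $j_+$ | 4 | $Y-(D+4)x$ | $-p-2$ | $-p$ |
| $R_e^+$ | $j_+$ | 4 | $Y-(D+4)x$ | $-p$ | $0$ |
| $H_e$ | $i$ | 1 | $Y-x$ | $(D+3)(p+1)$ | $(D+4)p$ |
| $R_e^-$ | $j_-$ | 0 | $Y+Dx$ | $3p$ | $3p+2$ |
| $A_e^-$ | $j_-$ | 0 | $Y+Dx$ | $3p+2$ | none remain |

**Table 2.** Separation at the hub. The gap in the third row is $D-3\ge7$.

Later hub pixels do not interfere. The pixels of edge $e$ have $|x|\le21n$ and $0\le Y\le273n^2$. Every hub function in (4) is therefore within $777n^2<T/2$ of $Te$ on them. On the pixels of $Z_j$, $Z'_j$ and $\Omega$ it is at least $T(m+1)$.

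At the sites, $y-sx$ takes the values $10e-2,\ 10e,\ 10e,\ 10e,\ 10e+2$ on the five objects, in the order listed. It is at least $10e+8$ on pixels of later edges, and $2M+o(1)$ on the triples. On guards it is at least $M$ when $|s|\le1$. The steeper slope is used only at a site whose guards were covered in the first stage.

We can thus choose $t,t'$ at each step so that, among the pixels not yet covered, the disc covers exactly the intended object. The margin in (4) is at least $1/2$.

**Third stage.** For $j=2,4,\dots,2n$, lay the following objects:

- $Z_j$, using the inner disc for site $j$ with $s=-\frac14$, $t=T(m+1)+j+\frac12$ and $t'=2M$;
- $X_j$ if $j\in J$, using the outer disc with $s=\frac14$;
- $Z'_j$, using the inner disc for site $j$ with $s=0$, $t=T(m+1)+j+\frac32$ and $t'=2M+1$.

The guards satisfy $y\pm x/4\ge5M/2$, so the first disc misses them and the second covers them. Finally, lay $\Omega$ using the unit disc about $(0,1)$.

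**Perturbing the discs.** At each step, all remaining pixels are on the correct side of the circle, at distance at least $c\delta^4$. The only exception is triple $j$ when laying $X_j$ or $Z_j$. In those steps $F(\mathbf x_j)=O(N^6\delta^6)$.

Consider shapes whose size is within $\delta^5$ of the disc's radius and whose axis ratio is at most $1+\delta^5$. In either ensemble they have mass at least $c\delta^{10}$. Centered within $O(\delta^5)$ of the disc's center, they treat all nonexceptional pixels correctly. Steps without an exception therefore have $Q\ge N^{-C}$.

For the other steps, we use the following fact. An ellipse with half-height $h$ and longest horizontal chord $w_0$ has chords of length $w$ at heights $\pm h\sqrt{1-w^2/w_0^2}$ from its center. We take the sign that corresponds to the side on which $\mathbf x_j$ lies.

In the first stage, the disc's center is directly below $\mathbf x_j$. The chords with lengths in $(u_j/2,u_j)$ occupy a range of heights of at least $cu_j^2$. Placing $\mathbf x_j$ anywhere on such a chord excludes both ends of the triple. These placements have area at least $cu_j^3$, so $Q\ge N^{-C}u_j^3$.

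In the third stage, the centers of the discs for $Z_j$ and $X_j$ are $\delta/4$ to the left of $\mathbf x_j$. The chords with lengths within $\delta^5$ of $\delta/2$ occupy a range of heights of at least $c\delta^6$. Place the right end of such a chord between the triple pixel to be covered and its right neighbor in the triple. These placements have area at least $c\delta^6u_j$, so $Q\ge N^{-C}u_j$.

In both cases the center moves by only $O(\delta^5)$, as required. Apart from factors $N^{-C}$, vertex $j$ contributes $u_j^4$ if $j\notin J$ and $u_j^2$ if $j\in J$. Equations 1 and 2 give the lower bound in Equation 3, which proves Theorem 1. ∎

### 4.5 Hardness for arbitrarily located pixels

Choose a rational unit of length with $r_-<1<r_+$. Given a graph $G_0$ and an integer $K$ between 1 and its number of vertices, we wish to decide whether $\alpha(G_0)\ge K$.

Form $G$ by adding a vertex $*$ adjacent to all others. Put $v=2^{-N^2}$. Apply Theorem 1 with $u_*=v^{2K-1}$ and all other $u_j=v^2$. The coordinates have $O(N^3)$ bits.

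The only independent set containing $*$ is $\{*\}$. Its weight $\prod_{j\in J}u_j^{-2}$ is $v^{-4K+2}$. The largest weight of any other independent set is $v^{-4\alpha(G_0)}$. One of these two weights exceeds the other by a factor of at least $v^{-2}$.

By Equation 3, $X_*$ is in front of $Z_*$ if $\alpha(G_0)\ge K$, and behind it otherwise, except with posterior probability at most

$$2^nN^{2CN}v^2\le2^{-N}.$$

For the second task, apply Theorem 1 to any graph $G$ with all $u_j=v$. Since $\lambda$ is fixed, summing Equation 3 over $J$ gives

$$\log_2P(\mu)=-N^2\bigl(4n-2\alpha(G)\bigr)+O(N\log N).$$

An estimate of $P(\mu)$ within a factor $2^N$ therefore determines $\alpha(G)$.

In both reductions $N$ is linear in the number of vertices and edges. This proves Theorem 2. ∎

### 4.6 Filling in the image

Take all $u_j$ equal to $u=N^{-b}/120$, for an integer $b\ge50$. Let the image consist of the $3\times3$ blocks of the lattice $u\mathbb Z^2$ centered on the points of $3u\mathbb Z^2\cap[-4,4]^2$. Its width is $W=8/u+3$ pixels.

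In these units the ensemble of Theorem 3 has $r_-=u/5$ and $r_+\in[8,9]$. Theorem 1 therefore applies with absolute constants.

Add an object $\Gamma$ consisting of $(0,-2)$, $(6u,-2)$, and the points $(10j\delta,-2)$ for all vertices $j$. Call a block *occupied* if it contains a pixel of $\mu$ or $\Gamma$, and *free* otherwise.

All those pixels, except the ends of triples, lie in $6u\mathbb Z^2$. They therefore fill either the center or the middle row of an occupied block. No two occupied blocks touch, and the free blocks are connected through their sides. Choose a spanning tree of the free blocks, rooted at the block centered on $(3u,-2)$.

Divide the unassigned pixels into *pieces* of three kinds:

- whole free blocks;
- top and bottom rows of occupied blocks;
- single pixels left over in the middle rows of occupied blocks.

Every piece except the root points to a free block. A free block points to its parent in the tree, and any other piece points to the block across the side on which it lies. The *tab* of a piece is the middle pixel of the facing side of that block.

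Each piece together with its tab is exactly the set of pixels in some disc. To see this, use pixel units, with the piece's block centered at the origin and its tab at $(2,0)$. For the three kinds of piece, take centers $(\frac14,0)$, $(\frac54,0)$, $(\frac32,0)$ and radii $1.8$, $1.1$, $0.6$ respectively. For the root, which has no tab, take the concentric disc of radius $1.5$. No pixel lies on any of these circles.

Lay these discs from front to back, each piece before the block to which it points. Their visible pixels define the *filler* objects. Then lay $\Gamma$, using the disc of radius $1/2$ about $(0,-2)$ in image coordinates. Then lay the objects of $\mu$. Small perturbations of the new discs change nothing, so the resulting complete segmentation has positive probability.

Each filler object other than the root contains its tab, and each free block keeps its corners and its center. Rule 1 now forces three relations:

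- A tab is midway between two corners of the block pointed to. Following the pointers, every other filler object is in front of the root.
- The center of the root is midway between two pixels of $\Gamma$, so the root is in front of $\Gamma$.
- The pixel $(10j\delta,-2)$ lies between $\mathbf x_j$ and the distant pixel of $X_j$, so $\Gamma$ is in front of every $X_j$.

An admissible order of the complete image restricts to an admissible order of $\mu$, which begins with some $X_j$ (Methods 4.2). All new objects are therefore in front of all objects of $\mu$.

In Equation 1, the factors for the new objects do not depend on the order within $\mu$. The remaining factors are exactly those for $\mu$ alone. Hence the posterior of $J$ given the complete segmentation equals its posterior given $\mu$. Moreover, $Z_j$ and $X_j$ contain adjacent pixels of the image.

### 4.7 Hardness for complete images

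To keep $W$ polynomial, $b$ must be constant. We overcome the factor $N^{CN}$ in Equation 3 using two published results.

First, there are constants $d$ and $0<\gamma<1$ for which the following problem is NP-hard [14, 15]. Given a graph $G_0$ with $n_0$ vertices and maximum degree at most $d$, and an integer $K\in[\gamma n_0,n_0]$, distinguish

$$\alpha(G_0)\ge K+\gamma n_0\quad(\text{large case})\qquad\text{from}\qquad\alpha(G_0)\le K-\gamma n_0\quad(\text{small case}).$$

Second, fix $\kappa>0$. One can construct in polynomial time a bipartite graph of bounded degree, with $n_0$ vertices per side, in which any two sets of at least $\kappa n_0$ vertices on opposite sides are joined by an edge. This follows from explicit expanders and the expander mixing lemma [16].

Set $\kappa=\theta\gamma/10$. Identify one side of the bipartite graph with the vertex set $V_0$ of $G_0$, and keep only a set $V_1$ of $K$ vertices on the other side. Let $G$ be the union of this graph with $G_0$, and build its complete image as in Methods 4.6. Then $N=O(n_0)$.

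By Equation 3, the posterior probability that $|J|<\alpha(G)-\kappa n_0$ is at most

$$2^nN^{2CN}u^{2\kappa n_0}.$$

This is below $\kappa$ for a sufficiently large constant $b$. Outside this event, the two cases behave oppositely.

- In the large case, $|J\cap V_0|\ge(\gamma-\kappa)n_0\ge\kappa n_0$. Since $J$ is independent, $|J\cap V_1|<\kappa n_0$.
- In the small case, $\alpha(G)\ge K$ gives $|J\cap V_1|\ge(\gamma-\kappa)n_0$. Hence $|J\cap V_0|<\kappa n_0$, and so $|V_1\setminus J|<2\kappa n_0$.

Call $j\in V_1$ *exceptional* if $j\in J$ in the large case, or if $j\notin J$ in the small case. The expected fraction of exceptional vertices is at most $\kappa+2\kappa/\gamma\le0.3\,\theta$. By Markov's inequality, at least 70% of the vertices of $V_1$ are exceptional with probability at most $\theta$.

Now run the supposed algorithm on the border between $Z_j$ and $X_j$ for every $j\in V_1$. A majority of its answers are $X_j$ in the large case and $Z_j$ in the small case. Since $W$ is polynomial in $n_0$, this solves an NP-hard problem in polynomial time, which proves Theorem 3. ∎

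### 4.8 Depth from completions

Call an order *consistent* if $B_l$ is in front of $B_\ell$ whenever $l\ne\ell$ and $\widehat B_\ell$ meets $B_l$. Inconsistent orders have probability zero.

For a consistent order, the argument behind Equation 1 also gives the joint probability of the order and the completions. Each numerator becomes the measure of leaves that cover exactly $\widehat B_\ell$ among all $N$ pixels. These numerators do not depend on the order. The posterior on consistent orders is therefore proportional to $\prod_\ell\Lambda(U_\ell)^{-1}$.

Draw $O(Nk^3/\varepsilon^2)$ independent leaves from $\nu$, conditioned on meeting the set $U_{\rm all}$ of all pixels. To draw one, choose a uniform pixel and a random leaf through it, and accept with probability one over the number of pixels covered. The acceptance probability is at least $1/N$.

Let $\widehat\Lambda(U)$ be the fraction of the sampled leaves that meet $U$. Its mean is $\Lambda(U)/\Lambda(U_{\rm all})\ge1/N$. By Chernoff's inequality and a union bound, with probability at least $0.99$ it is within a factor $1\pm\varepsilon/(10k)$ of its mean for every nonempty union $U$ of objects. Assume that this holds. Replacing $\Lambda$ by $\widehat\Lambda$ then changes every posterior probability by a factor within $1\pm\varepsilon/4$.

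For $\mathbf t\in[0,\infty)^k$, let $\Phi(\mathbf t)$ be the average over sampled leaves $L$ of $\max\{t_\ell:L\cap B_\ell\ne\emptyset\}$. This convex function is the Lovász extension of $\widehat\Lambda$ [18]. Define the polytope

$$\mathcal K=\{\mathbf t\ge0:\ \Phi(\mathbf t)\le1,\ \ t_l\le t_\ell\text{ whenever }\widehat B_\ell\cap B_l\ne\emptyset\}.$$

Number the objects in any consistent order. On the region $0=t_0\le t_1\le\dots\le t_k$,

$$\Phi(\mathbf t)=\sum_\ell\widehat\Lambda(U_\ell)\,(t_\ell-t_{\ell-1}).$$

The part of $\mathcal K$ in this region is thus a simplex of volume $\bigl(k!\prod_\ell\widehat\Lambda(U_\ell)\bigr)^{-1}$. The approximate posterior probability that $B_l$ is in front of $B_\ell$ is therefore

$$\frac{\operatorname{vol}\bigl(\mathcal K\cap\{t_l\le t_\ell\}\bigr)}{\operatorname{vol}\mathcal K}.$$

Topological sorting either shows that the numerator vanishes or finds a consistent order with $B_l$ in front of $B_\ell$. In the second case, take the point whose coordinates are $\frac1{k+1},\dots,\frac k{k+1}$ in that order. Both bodies contain the ball of radius $1/(2k+2)$ about this point. Both also lie in $[0,2N]^k$, because $\Phi(\mathbf t)\ge\widehat\Lambda(B_\ell)\,t_\ell$ for every $\ell$.

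Dyer, Frieze and Kannan [19] approximate the volume of a convex body in randomized polynomial time, given a membership test and such inner and outer bounds. Estimating each of the two volumes within a factor $1\pm\varepsilon/10$, with failure probability at most $0.01$, proves Theorem 4. ∎
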